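\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the parameters of approximating ReLU networks:\\
a short proof without bit extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holler and Morina showed that ReLU networks of width $\mathcal O(N\log N)$ and depth $\mathcal O(L^2\log L)$ with polynomially growing parameters approximate any $f\in\mathcal C^q([0,1]^d)$ with error $\mathcal O((NL)^{-2q/d})$. We give a short, self-contained proof of this theorem. The approximation is composed of a fixed number of univariate linear splines and affine maps. It needs no quantization, no bit extraction and no trifling region. The same proof removes the logarithm from the width and, for $|f|\le1$, keeps all parameters in $[-1,1]$.
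\end{abstract}

\section{Introduction}

Approximation rates for neural networks are usually stated in terms of width and depth. Error estimates for training, such as those of \cite{JR}, also depend on the magnitude of the parameters. With this motivation, Holler and Morina \cite{HM} estimated the parameters of each subnetwork in the construction of Lu, Shen, Yang and Zhang \cite{Lu}. One of these subnetworks extracts bits and has weights of size $2^L$. To obtain a polynomial bound, they modified it and raised the total depth from $\mathcal O(L\log L)$ to $\mathcal O(L^2\log L)$.

Our starting point is that at the larger depth there is no reason to extract bits. An error of order $(NL)^{-2q/d}$ calls for about $N^2L^2$ local Taylor polynomials. A network of width $N$ and depth $L$ has only about $N^2L$ parameters, so it must pack many coefficients into each of them. A network of width $N$ and depth $L^2$ can afford one parameter per coefficient. The coefficients can then be stored exactly, as the values of a linear spline. The remaining factor $\log L$ in the depth pays for scaling all parameters into $[-1,1]$, so no exponent of their growth has to be computed. This leads to the following statement.

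\begin{theorem*}[Simplified form of Theorem \ref{thm:main}]
Let $f\in\mathcal C^q([0,1]^d)$ with $|f|\le1$. For all $N,L\in\mathbb N$, some ReLU network of width $\mathcal O(N)$ and depth $\mathcal O(L^2\log(4L))$ with parameters in $[-1,1]$ approximates $f$ uniformly with error $\mathcal O((NL)^{-2q/d})$.
\end{theorem*}

The only approximation result that we use without proof is Taylor's theorem.

\paragraph{Scope of the paper.} Section \ref{sec:compare} relates the argument to earlier proofs and credits its ingredients. Section \ref{sec:main} contains the precise statements and the whole proof. Appendix \ref{sec:constant} shows that the constant in the parameter bound of \cite{HM} has to depend on the size of $f$.

\section{Comparison to existing literature}\label{sec:compare}

The proof in \cite{HM} takes its error estimate from \cite{Lu} and follows the parameters through the auxiliary results of \cite{Lu,SYZ19,SYZ20}. Yang \cite{Yang} removed the logarithms from the width and depth in \cite{Lu}, without bounding the parameters. Ou, Schenkel and B\"olcskei \cite{OSB} obtained the sharp rate with parameters in $[-1,1]$ for univariate Lipschitz functions. All of these approximation results use bit extraction.

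The closest work is that of Nagler \cite[Theorem 3.1]{Nagler}. On the unit ball of any H\"older space of order $q$, and for $N\ge2$, he attains the error $\mathcal O((N^2L^2\log N)^{-q/d})$ with width $\mathcal O(N)$, depth $\mathcal O(L)$ and parameters in $[-1,1]$. On that ball his theorem is stronger than both the theorem of \cite{HM} and ours. Thus bounded parameters are not new, and our contribution is the shorter proof. Table \ref{tab} shows which steps it avoids. In \cite{Nagler} these steps serve a sharper rate, which our argument does not give.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Step & \cite{HM} with \cite{Lu} & \cite{Nagler} & Here\\
\midrule
Piecewise linear interpolation & yes & yes & yes\\
Approximate multiplication & yes & yes & yes\\
Quantization of Taylor coefficients & yes & yes & no\\
Bit or digit extraction & yes & yes & no\\
Coding by higher order differences & no & yes & no\\
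Treatment of cell boundaries & medians & medians & identity \eqref{eq:identity}\\
Final parameter bound & explicit recursions & rescaling & rescaling\\
\bottomrule
\end{tabular}
\caption{Steps in three proofs that yield the main theorem of \cite{HM}.}
\label{tab}
\end{table}

The tools that we keep are known in substance, and we prove each in the form needed. Splines with about $N^2D$ knots were realized in width $N$ and depth $D$ by Daubechies, DeVore, Foucart, Hanin and Petrova \cite{DDFHP}, and with control of the parameters in \cite{OSB,Nagler}. Our proof of Lemma \ref{lem:spline} matches slope jumps, as does the one in \cite{Nagler}, and spreads a wide layer over the depth as in \cite[Lemma 3.4]{SYZ20}. Lemma \ref{lem:product} is Yarotsky's sawtooth construction \cite{Y17} with more teeth; compare \cite[Lemma 5.1]{Lu}. Taylor polynomials are glued by a partition of unity in \cite{Y17}, and the splitting of the grid into $3^d$ subgrids comes from \cite{Y18,YZ}. The idea of sharing one polynomial evaluation among all cells is in \cite[Section 3]{YZ}. Exchanges of parameter size for depth, as in Lemma \ref{lem:rescale}, appear in \cite{EPGB,OSB,Nagler}.

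\section{Bounds on the parameters of approximating networks}\label{sec:main}

Throughout, $d,q\in\mathbb N$ are fixed and $\sigma(t)=\max(t,0)$. We write $\|f\|_\infty$ for the supremum norm on $[0,1]^d$ and $\|f\|_{\mathcal C^q}=\max_{|\alpha|\le q}\|\partial^\alpha f\|_\infty$. The letter $C$ denotes constants that depend only on $d$ and $q$ and may change between occurrences.

\begin{definition}
A ReLU network of depth $D$ is a map $\phi=\Lambda_D\circ\sigma\circ\Lambda_{D-1}\circ\dots\circ\sigma\circ\Lambda_1$, where $\Lambda_l(z)=w^lz+\beta^l$ maps $\mathbb R^{n_{l-1}}$ to $\mathbb R^{n_l}$ and $\sigma$ acts componentwise. Its width is $\max_ln_l$. Its parameters $\theta_\phi$ are the entries of all $w^l$ and $\beta^l$.
\end{definition}

Width and depth can be increased by adding idle neurons and layers $z=\sigma(z)-\sigma(-z)$, so upper bounds for them suffice. The result to be proved is the following.

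\begin{theorem}[{\cite[Theorem 3]{HM}}]\label{thm:HM}
Let $f\in\mathcal C^q([0,1]^d)$ have Lipschitz constant $\tilde L$, and let $N,L\in\mathbb N$. There is a ReLU network $f_{N,L}$ of width at most $CN\log(8N)$ and depth at most $CL^2\log(4L)$ with
\begin{align}
\|f-f_{N,L}\|_\infty&\le C\|f\|_{\mathcal C^q}(NL)^{-2q/d},\label{eq:error}\\
\|\theta_{f_{N,L}}\|_\infty&\lesssim\max\big(d^3\tilde L^3N^{(6q-3)/d}L^{(6q-2)/d},\,NL(N+L^2)\big).\label{eq:HM}
\end{align}
\end{theorem}

The constant in \eqref{eq:HM} cannot be independent of $f$, although the notation of \cite{HM} does not display this; see Appendix \ref{sec:constant}. We obtain \eqref{eq:HM} with the factor $1+|f(0)|/(NL)$. This is always at most $1+|f(0)|$, and it is at most $2$ as soon as $NL\ge|f(0)|$. It follows from a stronger bound.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal C^q([0,1]^d)$ and $N,L\in\mathbb N$. There is a ReLU network $f_{N,L}$ of width at most $CN$ and depth at most $CL^2\log(4L)$ that satisfies \eqref{eq:error} and
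\[
\|\theta_{f_{N,L}}\|_\infty\le\max\Big(1,\frac{\|f\|_\infty}{NL}\Big).
\]
\end{theorem}

The proof has three steps, each with its own subsection.
\begin{enumerate}
\item A linear spline with $\mathcal O(N^2L^2)$ knots fits into width $\mathcal O(N)$ and depth $\mathcal O(L^2)$.
\item A fixed number of such splines suffices to approximate $f$ on the whole cube.
\item A single rescaling reduces the parameters.
\end{enumerate}

\paragraph{Notation.} Put $M=N^2L^2$. Call a number \emph{moderate} if its absolute value is at most $(2NL)^C$. Call a real-valued function \emph{admissible} if it is realized by a network of width at most $CN$ and depth at most $CL^2$ with moderate parameters. Both notions are uniform, in that $C$ never depends on $f$, $N$ or $L$.

The function $\sigma$ is admissible, and so are affine functions of at most $C$ variables with moderate coefficients. If $k\le C$ and $\psi,\phi_1,\dots,\phi_k$ are admissible, then so is $\psi(\phi_1,\dots,\phi_k)$. Indeed, bring the $\phi_i$ to equal depth, place them side by side, and merge their output layer with the first layer of $\psi$. Each merged parameter is a sum of at most $k+1$ products of two moderate numbers. We will apply this rule only a number of times that is bounded in terms of $d$ and $q$.

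\subsection{Realizing linear splines}

By a \emph{spline of length $J$} we mean a function $g:\mathbb R\to\mathbb R$ that is affine on every interval $[k,k+1]$, $k\in\mathbb Z$, and constant on $(-\infty,0]$ and on $[J,\infty)$. It is specified by its values $g(0),\dots,g(J)$.

\begin{lemma}\label{lem:spline}
Every spline of length $J\le CM$ with moderate values is admissible.
\end{lemma}

\begin{proof}
We have $g(t)=g(0)+\sum_{k=0}^Jc_k\sigma(t-k)$ with $c_k=g(k+1)-2g(k)+g(k-1)$. Put $n=\lceil(J+1)/N\rceil$. After separating positive and negative coefficients and adding zero terms, it suffices to realize
\[
\gamma(t)=\sum_{i=0}^{N-1}\sum_{r=0}^{n-1}c_{in+r}\,\sigma(t-in-r),\qquad 0\le c_k\le c,\quad c\text{ moderate}.
\]
Remove from $\mathbb R$ the \emph{gaps} $(in-\frac23,in-\frac13)$, $1\le i<N$. This leaves closed intervals $I_0,\dots,I_{N-1}$, and $I_i$ contains the knots $in,\dots,in+n-1$. Let $V$ be the space of continuous functions that are affine on each $I_i$ and on each gap. It is spanned by the constant $1$ and the $2N$ functions
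\begin{equation}\label{eq:basis}
\sigma(t),\qquad\sigma(-t),\qquad\sigma(t-s)\quad(s\text{ an endpoint of a gap}).
\end{equation}
For $0\le r<n$ define $A_r\in V$ by
\[
A_r(t)=(-1)^ic_{in+r}\,(t-in-r)\qquad\text{for }t\in I_i .
\]
At both ends of the gap between $I_{i-1}$ and $I_i$ we have $(-1)^{i-1}A_r\ge0$. Hence $\sigma(A_r)$ is affine on every gap, and so is $\gamma$. On $I_i$, the function $\sigma(A_r)$ differs from $c_{in+r}\sigma(t-in-r)$ by an affine function, because $\sigma(-z)=\sigma(z)-z$. Therefore
\begin{equation}\label{eq:twolayer}
\gamma=A+\sum_{r=0}^{n-1}\sigma(A_r)\qquad\text{for some }A\in V.
\end{equation}
Both $|A_r(0)|$ and the absolute slopes of $A_r$ are at most $3cn$. By \eqref{eq:twolayer}, $A(0)$ and the slopes of $A$ are moderate too. The coefficients of an element of $V$ with respect to $1$ and \eqref{eq:basis} are, up to sign, its value and slope at $0$ and its slope jumps. So $A$ and all $A_r$ have moderate coefficients.

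Take \eqref{eq:basis} as the first hidden layer. Its neurons are nonnegative and can be copied to every later layer. In each of the next $\lceil n/N\rceil\le CL^2$ layers, compute up to $N$ of the terms $\sigma(A_r)$, and let one more neuron hold the nonnegative sum of the terms from earlier layers. The output layer adds this sum, the last group of terms and $A$. This network realizes $\gamma$ with width at most $3N+1$ and moderate parameters.
\end{proof}

\subsection{Approximating $f$ by a fixed number of splines}

We first obtain products from two splines.

\begin{lemma}\label{lem:product}
For $1\le k\le d+q$ there is an admissible function $\pi_k$ with
\[
|\pi_k(z)-z_1\cdots z_k|\le2kM^{-2q}\qquad\text{for all }z\in[-1,1]^k.
\]
\end{lemma}

\begin{proof}
Let $u(t)=t(1-t)$. Let $p$ and $T$ be the splines of length $M$ with $p(j)=u(j/M)$ and $T(j)=j\bmod2$. For $t\in[\frac jM,\frac{j+1}M]\subseteq[0,1]$, the value $T(Mt)$ is $Mt-j$ or $1-(Mt-j)$. Since $u(s)=u(1-s)$,
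\[
u(t)-p(Mt)=\Big(t-\frac jM\Big)\Big(\frac{j+1}M-t\Big)=M^{-2}u(T(Mt)).
\]
Set $u_0=0$ and $u_{l+1}(t)=p(Mt)+M^{-2}u_l(T(Mt))$. By induction, $|u-u_l|\le\frac14M^{-2l}$ on $[0,1]$. By Lemma \ref{lem:spline}, $u_q$ is admissible. Now replace $u$ by $u_q$ in
\[
xy=4u\Big(\frac{2+x-y}4\Big)-4u\Big(\frac{2+x+y}4\Big),
\]
and clip the result to $[-1,1]$ with $s\mapsto\sigma(s+1)-\sigma(s-1)-1$. This gives an admissible $\mu:\mathbb R^2\to[-1,1]$ with $|\mu(x,y)-xy|\le2M^{-2q}$ on $[-1,1]^2$. Take $\pi_1=z_1$ and $\pi_{k+1}=\mu(\pi_k,z_{k+1})$. Each step adds at most $2M^{-2q}$ to the error.
\end{proof}

\begin{proposition}\label{prop:approx}
If $\|f\|_{\mathcal C^q}\le1$, there is an admissible $\phi$ with $\|f-\phi\|_\infty\le CM^{-q/d}$.
\end{proposition}

\begin{proof}
Let $R=\lceil M^{1/d}\rceil$. For $m\in\{0,\dots,R\}^d$ let $P_m(x)=\sum_{|\alpha|<q}a_{m,\alpha}x^\alpha$ be the Taylor polynomial of $f$ of order $q-1$ at $m/R$, expanded in powers of $x$. Then $|a_{m,\alpha}|\le|\partial^\alpha P_m(0)|\le\sum_{\nu\in\mathbb N_0^d}1/\nu!=e^d$. The products of hat functions
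\[
\eta_m(x)=\prod_{i=1}^d\sigma(1-|Rx_i-m_i|)
\]
are nonnegative and sum to $1$ on $[0,1]^d$. Moreover, $\eta_m(x)\ne0$ only if $|Rx_i-m_i|<1$ for all $i$. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
\Big\|f-\sum_m\eta_mP_m\Big\|_\infty\le\frac{d^q}{q!}R^{-q}\le CM^{-q/d}.
\end{equation}

We rewrite this sum so that it has a bounded number of terms. The linear map $\iota(z)=\sum_i(R+1)^{i-1}z_i$ enumerates the indices $m$ by $0,\dots,J$, where $J=(R+1)^d-1\le3^dM$. For $|\alpha|<q$ and $b\in\{0,1,2\}$ define splines as follows.
\begin{itemize}
\item $g_\alpha$, of length $J$, stores the coefficients: $g_\alpha(\iota(m))=e^{-d}a_{m,\alpha}$.
\item $\chi_b$, of length $R$, marks a residue class: $\chi_b(j)$ is $1$ if $j\in b+3\mathbb Z$ and $0$ otherwise.
\item $\rho_b$, of length $R$, rounds to that class: $\rho_b(j)$ is the element of $b+3\mathbb Z$ nearest to $j$.
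\end{itemize}
All of them are admissible by Lemma \ref{lem:spline}. We claim that for every $x\in[0,1]^d$,
\begin{multline}\label{eq:identity}
\sum_m\eta_m(x)P_m(x)\\
=e^d\sum_{v\in\{0,1,2\}^d}\ \sum_{|\alpha|<q}
g_\alpha\Big(\iota\big(\rho_{v_1}(Rx_1),\dots,\rho_{v_d}(Rx_d)\big)\Big)\,x^\alpha\prod_{i=1}^d\chi_{v_i}(Rx_i).
\end{multline}
Fix $x$ and $v$. Expanding each $\chi_{v_i}$ in hat functions gives
\[
\prod_i\chi_{v_i}(Rx_i)=\sum_{m\in v+3\mathbb Z^d}\eta_m(x),
\]
and at most one term of this sum is nonzero. If none is, the class $v$ contributes zero to both sides of \eqref{eq:identity}. Otherwise let $\eta_m(x)$ be that term. Since $\rho_{v_i}$ equals $m_i$ on $[m_i-1,m_i+1]\cap[0,R]$, the argument of $g_\alpha$ is $\iota(m)$. The class $v$ then contributes $\eta_m(x)P_m(x)$ to both sides. This proves \eqref{eq:identity}.

The double sum in \eqref{eq:identity} has at most $(3q)^d$ terms. Counting $x^\alpha$ as $|\alpha|$ coordinate factors, each term is a product of $k=1+|\alpha|+d\le d+q$ admissible functions that map the cube into $[-1,1]$. Replace each product by $\pi_k$ of its factors. The resulting function $\phi$ is admissible and differs from \eqref{eq:identity} by at most $CM^{-2q}$. Together with \eqref{eq:taylor} this proves the assertion.
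\end{proof}

\subsection{Reducing the parameters}

\begin{lemma}\label{lem:rescale}
Every admissible function is realized by a network of width at most $CN$ and depth at most $CL^2\log(4L)$ with parameters in $[-1,1]$.
\end{lemma}

\begin{proof}
Take an admissible realization $\phi$, of depth $D\le CL^2$. Since $2NL\le(2N)^{\log_2(2L)}$, its parameters are bounded by $B=(2N)^k$ for a positive integer $k\le C\log(4L)$. Replace $(w^l,\beta^l)$ by $(w^l/B,\beta^l/B^l)$. The new parameters lie in $[-1,1]$. As $\sigma$ is positively homogeneous, the output of layer $l$ is divided by $B^l$, so the new network realizes $(2N)^{-kD}\phi$. Append $kD$ copies of the map
\[
z\mapsto\sum_{j=1}^{2N}\big(\sigma(z)-\sigma(-z)\big)=2Nz .
\]
Each copy adds one layer of $4N$ neurons. The parameters entering the first copy are, up to sign, those of the rescaled output layer. All later ones are $0$ or $\pm1$. The result realizes $\phi$ and has depth $(k+1)D$.
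\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $F=\|f\|_{\mathcal C^q}$ and $\lambda=\|f\|_\infty/(NL)$. If $\|f\|_\infty\le FM^{-q/d}$, the zero network suffices. Otherwise $F/\lambda<NL\,M^{q/d}$ is moderate. Let $\phi$ be the function that Proposition \ref{prop:approx} provides for $f/F$. Then $(F/\lambda)\phi$ is admissible. Realize it by Lemma \ref{lem:rescale} and multiply the output layer by $\lambda$. The resulting network $f_{N,L}=F\phi$ has the required size, satisfies \eqref{eq:error}, and has parameters bounded by $\max(1,\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HM}]
Take the network of Theorem \ref{thm:main}, and let $G$ be the maximum in \eqref{eq:HM}. Then $G\ge\max(1,d^3\tilde L^3)\ge\max(1,d\tilde L)$. Since $\|f\|_\infty\le|f(0)|+d\tilde L$,
\[
\|\theta_{f_{N,L}}\|_\infty\le\max(1,d\tilde L)+\frac{|f(0)|}{NL}\le\Big(1+\frac{|f(0)|}{NL}\Big)G.\qedhere
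\]
\end{proof}

\section{Conclusions}

The theorem of Holler and Morina follows from the realization \eqref{eq:twolayer} of linear splines, the identity \eqref{eq:identity}, approximate multiplication and a rescaling. At the depth that the theorem allows, the parameters need not grow: for each $f$ they can be chosen in $[-1,1]$ once $NL\ge\|f\|_\infty$. The proof also identifies the rate as the classical one, $M^{-q/d}$ for about $M$ parameters. As in the discussion after \cite[Theorem 3]{HM}, no joint optimality in width and depth is claimed. The optimal rate under bounded parameters is given in \cite{Nagler}.

\appendix
\section{Case study of constant functions}\label{sec:constant}

We show that Theorem \ref{thm:HM} cannot hold, for any construction, with a constant in \eqref{eq:HM} that is independent of $f$. Fix $N$ and $L$ so large that the factor $C(NL)^{-2q/d}$ in \eqref{eq:error} is at most $\frac12$, and let $f\equiv a>0$. Then \eqref{eq:error} forces $f_{N,L}(0)\ge a/2$. By induction over the layers, a network $\phi$ of width $W$ and depth $D$ with parameters bounded by $B\ge1$ satisfies $|\phi(0)|\le((W+1)B)^D$. The width and depth of $f_{N,L}$ are bounded independently of $a$, so $\|\theta_{f_{N,L}}\|_\infty\to\infty$ as $a\to\infty$. But $\tilde L=0$, so the maximum in \eqref{eq:HM} does not depend on $a$. Some dependence on $|f(0)|$ is therefore necessary, and it is the only dependence on $f$ in the constant obtained above.

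\end{document}
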